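\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Convexity Number of the Schulze Winner Set\\ with Applications to Sequential Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preference matrices for which a given candidate is a Schulze winner form a non-convex set. To test this hypothesis sequentially, Tuynman and Mathieu cut it into $N^{(1+o(1))N^2}$ convex pieces, where $N$ is the number of candidates, and leave open how far these pieces can be merged. We show that the least possible number of pieces is
\[c_N=\left((1+o(1))\frac{N^2}{e^2\log N}\right)^N .\]

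We then show that, for independent comparisons, $c_N$ is an exact threshold for tests that run one test supermartingale per piece. With $c_N$ pieces, the expected sample size can be made first-order optimal at every interior alternative as the level $\alpha$ goes to $0$. With fewer pieces of any shape, and any fixed batch size, some alternatives at small distance $\eta$ from the null need order $\eta^{-4}\log(1/\alpha)$ samples instead of $\eta^{-2}\log(1/\alpha)$. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test of this null is guaranteed to come within a factor $2^{(\log N)^{1-\varepsilon}}$ of the optimal sample size once $\log(1/\alpha)$ is polynomially large.
\end{abstract}

\section{Introduction}

A poll is seldom run to learn everything about an electorate. Often one only wants to know whether some candidate can be ruled out, and to stop asking questions as soon as the answer is clear. How hard this is depends on the voting rule. For the Condorcet and Borda rules, the preference matrices that elect a given candidate form a convex set, and one projection per round gives an optimal test. For the rule of \citet{schulze}, they do not.

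\citet{tm} introduced the Posterior Optimal E-value (POE) to deal with such hypotheses. They handle the Schulze winner set by splitting it according to the ordering of the $D=\binom N2$ pairwise results, which gives $D!\,2^D/N$ convex pieces. They observe that three pieces are enough for three candidates and expect that pieces can also be merged in higher dimension. They report that they have no optimal way of merging, and so treat only $N=3$ (see their Sections 2.1.3 and 7). Our goal in this article is to find out how far this can be improved.

We first determine the least number $c_N$ of convex sets whose union is the winner set, up to a subexponential factor:
\[c_N=\frac{(N!)^2}{(\log N)^N}\,e^{o(N)} .\]
The upper bound is an explicit cover, which for $N=4$ has $55$ pieces in place of $11\,520$. The lower bound is a family of winning matrices no two of which can share a piece. It shows that more than two billion pieces are needed for the twelve candidates of the 2022 French presidential election.

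One could hope that convex pieces are only a computational convenience. We show next that they are a statistical necessity for tests that split the null and run one test supermartingale on each part, in the data filtration and with a fixed batch size. Running POE on each of $c_N$ pieces is first-order optimal, while with $c_N-1$ parts the ratio to the optimal sample size is unbounded. In particular, a single POE run against the whole Schulze null is not within a constant factor of optimal, even for $N=3$.

Finally, we consider tests of any form. The optimal rate is NP-hard to approximate within an almost polynomial factor, and we turn this into a conditional lower bound on the sample size of polynomial-time tests.

\paragraph{Prior works on the Schulze method}
\citet{hlm} describe Schulze winners by finitely many linear systems, each naming one weak arc on every path from a rival to the winner. Their algorithms only need the number of systems to be a function of $N$. The manipulation algorithms of \citet{gaspers} and \citet{mk} use one threshold per candidate and a spanning tree. The first step in the proof of our Lemma~\ref{lem:cover} is adapted from them. The grouping into levels, which is responsible for the factor $(\log N)^{-N}$, is new to our knowledge, and we know of no earlier lower bound on $c_N$ beyond non-convexity. Bribery with whole ballots is NP-hard for the Schulze rule \citep{px}, and \citet{dp} study changes of individual margins for other rules.

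\paragraph{Prior works on convex covers}
Bounding a convex cover from below by points that cannot see each other is a classical method, see \citet{mv}. We also use the compactness principle of \citet{lhk}, by which the non-existence of a cover of a given size is witnessed by finitely many points.

\paragraph{Prior works in sequential testing with e-values}
Rejecting a union by rejecting each part is the intersection-union principle \citep{berger}. It is used with one supermartingale per part in election audits \citep{awaire}. \citet{fork} showed that a test supermartingale remains valid under step-by-step mixtures of null distributions, and can be powerless for that reason. This is the mechanism behind our Theorem~\ref{th:fewer}. \citet{rr} show that the one-step growth rate is optimal for convex compact nulls but not in general, and that supermartingales on suitable blocks approach the optimal rate at a fixed alternative. Our results quantify the other remedy, which is to use more supermartingales. General lower bounds on stopping times are given by \citet{arr}.

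\section{Statistical test for the Schulze winner}

Throughout, $N\ge3$. If $i$ is preferred to $j$ with probability $p_{ij}$, the \emph{margin} of the arc $(i,j)$ is $m_{ij}=2p_{ij}-1$. The matrix $m$ is skew-symmetric, and we identify it with a point of $\Theta=[-1,1]^D$. As in \citet{tm}, an observation consists of one independent comparison per pair. It has law
\[P_m(x)=2^{-D}\prod_{d=1}^D(1+m_dx_d),\qquad x\in\{-1,1\}^D .\]
We write $\Prob_m$ and $\E_m$ when $X^1,X^2,\dots$ are i.i.d.\ with law $P_m$.

\begin{definition}[Schulze winner set]
The strength of a path is the smallest margin of its arcs, and $S_m(i,j)$ is the largest strength of a path from $i$ to $j$. The deficit of candidate $1$ and its winner set are
\[\Delta(m)=\max_{j\ne1}\big(S_m(j,1)-S_m(1,j)\big),\qquad \Theta^1=\{m\in\Theta:\Delta(m)\le0\}.\]
The convexity number $c_N$ is the least number of convex sets whose union is $\Theta^1$.
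\end{definition}

The function $\Delta$ is positively homogeneous and $2$-Lipschitz for the supremum norm. Hence $\Theta^1$ is closed and stable under multiplication by $\eta\in[0,1]$. The pieces of a convex cover can therefore be taken closed and containing $0$.

A \emph{test of level $\alpha$} is a stopping time $\tau$, at which we reject the hypothesis that $1$ is a winner, such that $\Prob_m(\tau<\infty)\le\alpha$ for all $m\in\Theta^1$. We use the following classical bound \citep[see][Theorem 3.1]{arr}: if a stopping time $\sigma$ is finite with probability at most $\alpha$ for i.i.d.\ data of law $R$, then for i.i.d.\ data of law $Q$,
\begin{equation}\label{eq:wald}
\E[\sigma]\ge\frac{\log(1/\alpha)}{\KL(Q,R)} .
\end{equation}
Thus every test of level $\alpha$ satisfies, for $\mu\notin\Theta^1$,
\begin{equation}\label{eq:benchmark}
\E_\mu[\tau]\ge\frac{\log(1/\alpha)}{I(\mu)},\qquad\text{where } I(\mu)=\min_{m\in\Theta^1}\KL(P_\mu,P_m).
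\end{equation}
Pinsker's inequality and the bound $\KL\le\chi^2$, applied to each coordinate, give
\begin{equation}\label{eq:kl}
\frac12\|\mu-m\|_2^2\le\KL(P_\mu,P_m)\le\sum_{d=1}^D\frac{(\mu_d-m_d)^2}{1-m_d^2}.
\end{equation}
Let $\delta(\mu)$ be the Euclidean distance from $\mu$ to $\Theta^1$. For $\mu\notin\Theta^1$ we have $\delta(\mu)\ge\Delta(\mu)/2$, and so $I(\mu)\ge\Delta(\mu)^2/8$.

\section{Convex covers of the winner set}

\begin{theorem}[Convexity number]\label{th:main}
For every $N\ge3$, $c_N\ge(N-1)^{N-3}$. As $N\to\infty$,
\[c_N=\frac{(N!)^2}{(\log N)^N}\exp\left(O\left(\frac{N\log\log N}{\log N}\right)\right).\]
In particular, $c_N^{1/N}\sim N^2/(e^2\log N)$.
\end{theorem}

The theorem follows from the four lemmas of this section.

\subsection{Merging orderings}

To certify that $1$ wins, we need strong paths out of $1$ and a reason why all paths into $1$ are weak. A tree provides the former. For the latter, it is enough to rank the rivals coarsely.

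\begin{definition}[Levelled tree]
A levelled tree on a set of candidates containing $1$ is a pair $(f,\ell)$. Here $f$ is the parent map of a spanning tree rooted at $1$, and $\ell$ is a map onto some $\{0,\dots,L\}$ with $\ell^{-1}(0)=\{1\}$ and $\ell(f(j))\le\ell(j)$ for all $j\ne1$. It is \emph{tight} if every level $a\ge1$ contains a vertex whose parent is on level $a-1$.

Its \emph{clusters} are the components left after deleting the tree edges between different levels. We write $j\preceq k$ if $\ell(j)<\ell(k)$ or if $j$ and $k$ are in the same cluster.
\end{definition}

For a levelled tree on $[N]$, let $C(f,\ell)$ be the set of $m\in\Theta$ for which there are heights $h_2,\dots,h_N\in[-1,1]$ such that, for all $j\ne1$ and $k\ne j$,
\begin{equation}\label{eq:piece}
m_{f(j)j}\ge h_j,\qquad h_k\le h_j\ \text{ if } j\preceq k,\qquad m_{jk}\le h_j\ \text{ if } j\not\preceq k .
\end{equation}
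This set is the projection of a polytope defined by $O(N^2)$ inequalities, so it is convex.

\begin{lemma}[Cover]\label{lem:cover}
$\Theta^1$ is the union of the sets $C(f,\ell)$ over the tight levelled trees on $[N]$.
\end{lemma}

\begin{lemma}[Size of the cover]\label{lem:count}
The number of tight levelled trees on $[N]$ is at most $(N!)^2(\log N)^{-N}\exp(O(N\log\log N/\log N))$.
\end{lemma}

The proofs are in Appendix~\ref{app:upper}. The logarithm comes from a trade-off. With $L$ levels there are about $L^N$ level maps, but tightness nearly fixes one parent per level, which removes a factor of about $N^L$. The ratio $L^N/N^L$ is largest at $L=N/\log N$.

\subsection{Winners that cannot be merged}

The lower bound follows the same trade-off: we spend one candidate per level to make the levels visible. Fix $L,r\ge1$ with $L(r+1)\le N-1$, and disjoint sets $U,V\subseteq\{2,\dots,N\}$ with $|U|=L$ and $|V|=rL$.

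\begin{definition}[Configuration]
A configuration is a levelled tree $(f,\ell)$ on $\{1\}\cup V$ with $r$ vertices on each level $1,\dots,L$, together with a bijection from $U$ to $[L]$, also denoted $\ell$. We write $F(L,r)$ for the number of configurations.

Put $h_j=(L+1-\ell(j))/(2L^2)$ for $j\in U\cup V$. The matrix of the configuration is given, for $j\in V$ and $u\in U$, by
\[m_{f(j)j}=h_j,\qquad m_{ju}=\mathbf 1\{\ell(j)\le\ell(u)\},\qquad m_{u1}=h_u .\]
Reversed arcs have the opposite margins, and all other pairs have margin $0$.
\end{definition}

\begin{lemma}[No two configurations share a piece]\label{lem:invisible}
The matrix of every configuration is in $\Theta^1$. The segment between the matrices of two distinct configurations contains a point $z$ with $\Delta(z)\ge1/(4L^2)$.
\end{lemma}

\begin{proof}
The tree path from $1$ to $j\in V$ has strength $h_j$. Going through a vertex of $V$ on the level of $u\in U$ gives $S_m(1,u)\ge h_u$. A path of positive strength from $j\in U\cup V$ to $1$ never moves to a lower level before its last arc $(u,1)$, so its strength is at most $h_u\le h_j$. Any other rival $k$ has only zero margins, so $S_m(k,1)\le0\le S_m(1,k)$. Hence $m\in\Theta^1$.

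Let $m'$ come from another configuration $(f',\ell')$, with heights $h'$. Put $z=(1-\lambda)m+\lambda m'$ and $\kappa=1/(2L^2)$. For $j\in V$ and $u\in U$,
\[\Delta(z)\ge\min(z_{ju},z_{u1})-\max_{i\ne j}z_{ij},\]
and the only arc into $j$ with a positive margin in $m$ is $(f(j),j)$.

Suppose that $\ell=\ell'$. Take $j$ with $f(j)\ne f'(j)$, take $u$ on the level of $j$, and let $\lambda=1/2$. Then $z_{ju}=1$, $z_{u1}=h_j$ and $z_{ij}\le h_j/2$ for all $i$. So $\Delta(z)\ge h_j/2\ge\kappa/2$.

Suppose that $\ell\ne\ell'$. The set of pairs $(j,u)\in V\times U$ with $\ell(j)\le\ell(u)$ determines $\ell$, since $j$ lies in $L+1-\ell(j)$ of them and $u$ in $r\ell(u)$. After exchanging the two configurations if needed, some pair therefore has $\ell(j)>\ell(u)$ and $\ell'(j)\le\ell'(u)$. Let $\lambda=1/(2L)$. All heights are at most $\lambda$, so $z_{ju}=\lambda\ge z_{u1}$, and
\[\Delta(z)\ge(1-\lambda)(h_u-h_j)+\lambda(h'_u-h'_j)\ge(1-\lambda)\kappa-\lambda(L-1)\kappa=\kappa/2.\qedhere\]
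\end{proof}

\begin{lemma}[Number of configurations]\label{lem:configs}
We have $F(1,N-2)=(N-1)^{N-3}$. For $r=\lceil\log N\rceil$ and $L=\lfloor(N-1)/(r+1)\rfloor$, as $N\to\infty$,
\[F(L,r)\ge(N!)^2(\log N)^{-N}\exp(-O(N\log\log N/\log N)).\]
\end{lemma}

This count is done in Appendix~\ref{app:configs}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{lem:cover} and~\ref{lem:count} give the upper bound. By Lemma~\ref{lem:invisible}, $c_N\ge F(L,r)$ for all admissible $L,r$, and Lemma~\ref{lem:configs} gives both lower bounds.
\end{proof}

The lower bounds also hold for approximate covers. Since $2L\le N$, the asymptotic one applies to any convex sets that cover $\Theta^1$ and lie in $\{\Delta<1/N^2\}$. The bound $(N-1)^{N-3}$, which is $11^9>2\cdot10^9$ for $N=12$, applies as soon as they lie in $\{\Delta<1/4\}$.

\section{Statistical testing with several supermartingales}

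\begin{definition}[$K$-piece test]
A $K$-piece test with batch size $b$ consists of arbitrary sets $A_1,\dots,A_K\subseteq\Theta$ covering $\Theta^1$, and of nonnegative processes $(M^k_s)_{s\ge0}$ with $M^k_0=1$. For every $m\in A_k$, the process $M^k$ must be a $\Prob_m$-supermartingale for the filtration $\sigma(X^1,\dots,X^{bs})$. The test rejects at time
\[\tau_\alpha=b\,\max_{k\le K}\ \inf\{s:M^k_s\ge1/\alpha\}.\]
\end{definition}

By Ville's inequality, $\tau_\alpha$ has level $\alpha$. Thresholding $\min_kM^k$ can only stop later, so our lower bound applies to that rule too.

\subsection{With $c_N$ pieces}

Given a prior $\pi$ and a closed null set $A$, the POE of \citet{tm} is $M_t=\prod_{s\le t}Q_s(X^s)/R_s(X^s)$. Here $Q_s$ is the posterior predictive law of $X^s$, and $R_s$ minimises $\KL(Q_s,\cdot)$ among mixtures of the $P_m$, $m\in A$. It is a test supermartingale for $A$ by \citet[Theorem 1]{safe}.

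\begin{theorem}[Optimality with $c_N$ pieces]\label{th:enough}
Write $\Theta^1$ as a union of $c_N$ closed convex sets containing $0$. Run POE on each of them, with a prior whose support contains $\Theta\setminus\Theta^1$. For every $\mu\in(-1,1)^D\setminus\Theta^1$, this $c_N$-piece test with batch size $1$ satisfies
\[\lim_{\alpha\to0}\frac{\E_\mu[\tau_\alpha]}{\log(1/\alpha)}=\frac1{I(\mu)} .\]
\end{theorem}

The proof, in Appendix~\ref{app:enough}, rests on the known form of the projection onto a convex set \citep{tg,tm}. The main point of this section is the converse.

\subsection{With fewer pieces}

\begin{theorem}[Lower bound below $c_N$ pieces]\label{th:fewer}
For every $N\ge3$ there is a finite set $Z_N\subseteq\Theta\setminus\Theta^1$ with the following property. Take any $K$-piece test with $K<c_N$ and batch size $b$, and any $0<\eta\le1/(2bD)$. Then there is $z\in Z_N$ such that $\mu=\eta z$ satisfies, for all $\alpha\in(0,1)$,
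\[\E_\mu[\tau_\alpha]\ge\frac{\log(1/\alpha)}{8bD^2\eta^4},\qquad\text{whereas}\qquad\frac{\log(1/\alpha)}{I(\mu)}\le\frac{8\log(1/\alpha)}{\Delta(z)^2\eta^2}.\]
If $K<F(L,r)$, then $z$ can be chosen with $\Delta(z)\ge1/(4L^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:fewer}. Since $Z_N$ is finite, the ratio to the optimal sample size is at least of order $\eta^{-2}$ for fixed $N$ and $b$. For instance, with fewer than $(N-1)^{N-3}$ pieces it is at least $1/(1024\,bD^2\eta^2)$.

The case $K=b=1$ covers POE run against all of $\Theta^1$, with any prior. Indeed, $c_N\ge2$ for $N\ge4$ by Theorem~\ref{th:main}. For $N=3$, the points $(m_{12},m_{23},m_{31})=(1,1,1)$ and $(1,-1,0)$ are in $\Theta^1$ and their midpoint is not. This limits the optimality statements that follow Theorems 5 and 7 of \citet{tm}. Their upper bounds involve the divergence to the closest one-step mixture, while \eqref{eq:benchmark} involves the closest single null distribution. The two agree for a convex null, but their ratio is unbounded for the Schulze null.

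The exponent $4$ in Theorem~\ref{th:fewer} cannot be increased, as we also prove in Appendix~\ref{app:fewer}.

\begin{lemma}[One piece, batches of two]\label{lem:pairs}
There is a $1$-piece test with batch size $2$ such that, for all $\mu\notin\Theta^1$, $\limsup_{\alpha\to0}\E_\mu[\tau_\alpha]/\log(1/\alpha)\le200D^2/\delta(\mu)^4$.
\end{lemma}

\section{Computing the projection: a hardness result}

A test might avoid listing pieces altogether, so we now allow any efficient algorithm. For a formula $\Phi$ built from variables with AND and OR gates, let $\opt(\Phi)$ be the least number of true variables in a satisfying assignment. Its size $n$ is its number of variables and gates. We use the following result of \citet{ds}: for every $\varepsilon\in(0,1)$, given $\Phi$ and an integer $k\ge1$, it is NP-hard to distinguish $\opt(\Phi)\le k$ from $\opt(\Phi)\ge2^{(\log n)^{1-\varepsilon}}k$.

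\begin{lemma}[Encoding a formula]\label{lem:formula}
From $\Phi$ of size $n$, one can build in polynomial time a rational margin matrix $\mu$ on $N\le4n^2$ candidates, with entries in $[-1/2,1/2]$, such that
\[\opt(\Phi)\le512\,n\,I(\mu)\le24\,\opt(\Phi).\]
\end{lemma}

A \emph{polynomial-time test} is an algorithm, possibly randomised, which is given $N$ and $\alpha\in\{1/2,1/4,\dots\}$, implements a test of level $\alpha$, and processes its first $t$ observations in time polynomial in $N$, $t$ and $\log(1/\alpha)$.

\begin{theorem}[Lower bound for efficient tests]\label{th:hard}
Let $\varepsilon\in(0,1)$ and $g(N)=2^{(\log N)^{1-\varepsilon}}$. It is NP-hard to approximate $I(\mu)$ within a factor $g(N)$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time test and integer $p\ge1$ such that
\begin{equation}\label{eq:competitive}
\E_\mu[\tau]\le g(N)\,\frac{\log(1/\alpha)}{I(\mu)}
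\end{equation}
for all $N$, all $\mu\in[-1/2,1/2]^D\setminus\Theta^1$ and all $\alpha$ with $\log_2(1/\alpha)\ge(N+1/I(\mu))^p$.

Without the limit on running time, such a test and such a $p$ exist, with an absolute constant in place of $g(N)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:hard}.

\section{Conclusion and future work}

Merging orderings reduces the number of convex pieces of the Schulze winner set from $N^{(1+o(1))N^2}$ to $((1+o(1))N^2/(e^2\log N))^N$, and no further. The same number decides whether a test with one supermartingale per piece and a fixed batch size can be optimal. Polynomial-time tests of other forms face a separate obstacle, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. All our results concern the null hypothesis that a given candidate wins, and say nothing about the opposite null. The hard instances are also close elections with a special structure: how many pieces are needed near the matrices met in real polls? Finally, we do not know the exact second-order term in Theorem~\ref{th:main}, nor the best factor that a polynomial-time test can achieve in \eqref{eq:competitive}.

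\appendix

\section{Proofs for the cover}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $m\in C(f,\ell)$ and $j\ne1$. Since $f(i)\preceq i$ for every $i\ne1$, heights do not increase along the tree path from $1$ to $j$. So $S_m(1,j)\ge h_j$. On a path from $j$ to $1$, consider the first arc $(i,k)$ with $i\not\preceq k$. It exists, because the last arc has this property. By \eqref{eq:piece}, $m_{ik}\le h_i\le h_j$. Hence $S_m(j,1)\le h_j$, and $m\in\Theta^1$.

Conversely, let $m\in\Theta^1$. Put $h_j=S_m(j,1)$ for $j\ne1$, and $h_1=+\infty$. Every walk contains a path with the same ends, so
\[h_i\ge\min(m_{ij},h_j)\qquad\text{for all } i\ne j .\]
Let $G$ be the directed graph with an arc $i\to j$ whenever $i\neq j$ and $m_{ij}\ge h_j$. No arc enters $1$, and $G$ has three further properties.
\begin{enumerate}
\item[(a)] If $i\to j$, then $h_i\ge h_j$, by the displayed inequality.
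\item[(b)] If $m_{jk}>h_j$, then $j\to k$. Indeed, the same inequality forces $h_k\le h_j<m_{jk}$.
\item[(c)] Every vertex is reachable from $1$. Otherwise, take an unreachable $j$ of largest height. As $m\in\Theta^1$, some path from $1$ to $j$ has all its margins at least $h_j$. Its first unreachable vertex $k$ has $h_k\le h_j$. So the arc of the path that enters $k$ is in $G$, a contradiction.
\end{enumerate}

By (a), $h$ is constant on each strongly connected component of $G$. List the components by non-increasing height, breaking ties with a topological order. The list starts with $\{1\}$, and all arcs between distinct components go forward.

Put $\{1\}$ on level $0$ and scan the rest of the list. If a component receives an arc from the current level, it opens the next level. Otherwise it joins the current level. By (c), the second component opens level $1$. By construction, every arc between distinct components goes to a strictly higher level.

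For each component other than $\{1\}$, choose an arc of $G$ that enters it, which exists by (c). If the component opened its level, choose this arc from the previous level. Then span the component by a tree of arcs of $G$ directed away from the head of the chosen arc. The result is a tight levelled tree whose clusters are the components of $G$.

It remains to check \eqref{eq:piece}. The first condition holds because tree arcs are in $G$. The second follows from the order of the list. For the third, if $m_{jk}>h_j$ then $j\to k$ by (b), and so $j\preceq k$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix level sizes $n_1,\dots,n_L\ge1$ with sum $N-1$. Put $n_0=1$ and $q_a=n_0+\dots+n_a$. To specify a tight levelled tree, first choose the level map. On each level $a\ge1$, choose one vertex and its parent on level $a-1$. Then choose the parents of the other vertices of that level among the $q_a$ vertices of level at most $a$. Since $\prod_an_{a-1}\le\prod_an_a$, the number of choices is at most
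\[(N-1)!\prod_{a=1}^L\frac{n_a^2\,q_a^{\,n_a-1}}{n_a!}.\]
Write
\[q_a^{\,n_a-1}=\rho_a\,\frac{(q_a-1)!}{q_{a-1}!},\qquad\rho_a=\prod_{i=q_{a-1}+1}^{q_a-1}\frac{q_a}{i}.\]
The factorials telescope, and $\prod_a(q_a-1)!/q_{a-1}!=N!/\prod_aq_a\le N!/L!$.

Let $B=(\log N)^2$. In the product defining $\rho_a$ we have $q_a/i\le1+n_a/i$, and the ranges of $i$ for different levels are disjoint. So the product of the $\rho_a$ over the levels with $n_a\le B$ is at most $\exp(B\sum_{i=2}^N1/i)\le N^B$. For the other levels we use $\rho_a\le n_a^{n_a-1}/(n_a-1)!\le e^{n_a}$.

Put $w(k)=k^2$ for $k\le B$ and $w(k)=k^2e^k$ for $k>B$. For every $x>0$, the number of tight levelled trees is then at most
\[N^B(N!)^2\sum_{L\ge1}\frac1{L!}\sum_{n_1+\dots+n_L=N-1}\ \prod_{a=1}^L\frac{w(n_a)}{n_a!}\le\frac{N^B(N!)^2}{x^{N-1}}\exp\Bigg(\sum_{k\ge1}\frac{w(k)x^k}{k!}\Bigg).\]
For large $N$, take $x=\log N-3\log\log N$. The terms with $k\le B$ sum to at most $(x^2+x)e^x=O(N/\log N)$. A term with $k>B$ is at most $k^2(e^2x/k)^k\le k^2(e^2/\log N)^k$, so these terms sum to $O(1)$. Finally, $x^{-(N-1)}=(\log N)^{-N}\exp(O(N\log\log N/\log N))$, and $N^B=\exp((\log N)^3)$ is absorbed in the error term. \qed

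\section{Proof of Lemma~\ref{lem:configs}}\label{app:configs}

For $L=1$ and $r=N-2$, a configuration is a tree on $N-1$ labelled vertices. Cayley's formula gives $(N-1)^{N-3}$.

In general, count only the configurations in which every parent is on a strictly lower level than its child. This gives
\[F(L,r)\ge L!\,\frac{(rL)!}{(r!)^L}\prod_{a=1}^L\big(1+r(a-1)\big)^r\ge\frac{L^{(r+1)L}}{(e^2\sqrt r)^L}\,\big(r(L-1)\big)!,\]
where we used $(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$.

For the stated $r$ and $L$, we have $L\le N/\log N$, $(r+1)L\ge N-1-r$ and $\log L=\log N-\log\log N+O(1/\log N)$. The logarithm of the last fraction is therefore at least
\[N\log N-N\log\log N-O(N\log\log N/\log N).\]
Also $r(L-1)\ge N-(L+2r+1)$, so $(r(L-1))!\ge N!\,N^{-L-2r-1}\ge N!\,e^{-N}N^{-2r-1}$. We conclude with $N\log N-N=\log N!-O(\log N)$. \qed

\section{Proof of Theorem~\ref{th:enough}}\label{app:enough}

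By \eqref{eq:benchmark}, only the upper bound needs proof. Fix a piece $A$ with POE $M_t$, and let $\phi$ minimise $\KL(P_\mu,P_m)$ over $m\in A$. The minimum is at least $I(\mu)$. It is finite because $0\in A$, so $P_\phi$ has full support. Since $A$ is closed and convex, Lemma 3 of \citet{tm} states that
\begin{equation}\label{eq:convex}
\E_m[P_\mu(X^1)/P_\phi(X^1)]\le1\qquad\text{for all } m\in A .
\end{equation}
Fix $\gamma\in(0,I(\mu)/3)$ and write
\[M_t=\prod_{s\le t}\frac{Q_s(X^s)}{P_\mu(X^s)}\cdot\prod_{s\le t}\frac{P_\mu(X^s)}{P_\phi(X^s)}\cdot\prod_{s\le t}\frac{P_\phi(X^s)}{R_s(X^s)} .\]

The set $\{m:P_m\ge e^{-\gamma}P_\mu\}$ is a neighbourhood of $\mu$, so it has prior mass $\beta>0$. As $\prod_sQ_s(X^s)=\int\prod_sP_m(X^s)\,d\pi(m)$, the first factor is at least $\beta e^{-\gamma t}$.

By Hoeffding's inequality, the second factor is at least $e^{(I(\mu)-\gamma)t}$, except with $\Prob_\mu$-probability exponentially small in $t$.

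The law $R_s$ is a mixture over $A$ and depends only on the past. By \eqref{eq:convex},
\[\E_\mu\left[\frac{R_s(X^s)}{P_\phi(X^s)}\,\middle|\,X^1,\dots,X^{s-1}\right]=\sum_xR_s(x)\frac{P_\mu(x)}{P_\phi(x)}\le1 .\]
By Markov's inequality, the third factor is at least $e^{-\gamma t}$ except with probability at most $e^{-\gamma t}$.

A union bound over the pieces gives constants $C,c>0$, independent of $\alpha$, such that $\Prob_\mu(\tau_\alpha>t)\le Ce^{-ct}$ for all $t\ge\log(1/(\alpha\beta))/(I(\mu)-3\gamma)$. Hence $\E_\mu[\tau_\alpha]\le\log(1/\alpha)/(I(\mu)-3\gamma)+O(1)$ as $\alpha\to0$. Let $\gamma\to0$. \qed

\section{Proofs for tests with fewer pieces}\label{app:fewer}

\subsection{An auxiliary lemma}

Near the origin, mixing laws is almost the same as averaging parameters. The proof is a standard moment-matching computation.

\begin{lemma}\label{lem:mixture}
Let $z=\sum_iw_im^i$ be a finite convex combination of points of $\Theta$, and let $0<\eta\le1/(2bD)$. Then $Q=P_{\eta z}^{\otimes b}$ and $R=\sum_iw_iP_{\eta m^i}^{\otimes b}$ satisfy $\KL(Q,R)\le8b^2D^2\eta^4$.
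\end{lemma}

\begin{proof}
Put $n=bD$. Expand the densities of $Q$ and $R$ with respect to the uniform law on $\{-1,1\}^n$ in the orthonormal basis $\prod_{d\in J}x_d$, $J\subseteq[n]$. Their coefficients agree for $|J|\le1$, and differ by at most $2\eta^{|J|}$ otherwise. The density of $R$ is at least $(1-\eta)^n\ge1/2$. By Parseval's identity, and since $n\eta^2\le1$,
\[\KL(Q,R)\le\chi^2(Q,R)\le8\sum_{|J|\ge2}\eta^{2|J|}\le8\big(e^{n\eta^2}-1-n\eta^2\big)\le8n^2\eta^4.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:fewer}}

We first recall the compactness argument. Call a colouring of a subset of $\Theta^1$ \emph{good} if the convex hull of each colour class lies in $\Theta^1$. Suppose that every finite subset had a good colouring with $c_N-1$ colours. For finite $Y\subseteq\Theta^1$, the colourings of $\Theta^1$ that are good on $Y$ form a closed subset of the compact space $[c_N-1]^{\Theta^1}$. These closed sets have the finite intersection property, so some colouring lies in all of them. It is good on $\Theta^1$, because a convex combination involves finitely many points. The hulls of its classes then contradict the definition of $c_N$.

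So some finite $Y\subseteq\Theta^1$ has no good colouring with fewer than $c_N$ colours. Add to $Y$ the matrices of all configurations, for all admissible $L,r$. For each subset of $Y$ whose convex hull is not contained in $\Theta^1$, put in $Z_N$ one maximiser of $\Delta$ on that hull.

Now take a $K$-piece test and $\eta$ as in the statement. For $m\in Y$ we have $\eta m\in\Theta^1$, and we colour $m$ with an index $k$ such that $\eta m\in A_k$. Since this colouring is not good, there are a colour $k$ and a point $z\in Z_N$ that is a convex combination $\sum_iw_im^i$ of points of colour $k$. If $K<F(L,r)$, we may take a colour shared by two configurations with these parameters. Lemma~\ref{lem:invisible} then gives $\Delta(z)\ge1/(4L^2)$.

Each $P_{\eta m^i}$ has full support, so the supermartingale inequality for $M^k$ under $\Prob_{\eta m^i}$ holds after every history. Averaging these inequalities with the weights $w_i$ shows that $M^k$ is a supermartingale when the batches are i.i.d.\ with the law $R$ of Lemma~\ref{lem:mixture}. By Ville's inequality, $\sigma=\inf\{s:M^k_s\ge1/\alpha\}$ is finite with probability at most $\alpha$ under that law. Applying \eqref{eq:wald} to batches, with $\mu=\eta z$,
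\[\E_\mu[\tau_\alpha]\ge b\,\E_\mu[\sigma]\ge\frac{b\log(1/\alpha)}{8b^2D^2\eta^4}.\]
Finally, $I(\mu)\ge\Delta(\mu)^2/8=\eta^2\Delta(z)^2/8$. \qed

\subsection{Proof of Lemma~\ref{lem:pairs}}

For $\nu\in\Theta$ and a batch $(X,X')$, put
\[W_\nu=\delta(\nu)^2-\langle X-\nu,X'-\nu\rangle,\qquad E_\nu=1+\frac{\delta(\nu)^2}{50D^2}\,W_\nu .\]
Since $0\in\Theta^1$, we have $\delta(\nu)^2\le D$. So $|W_\nu|\le5D$ and $|E_\nu-1|\le1/10$. For $m\in\Theta^1$, $\E_m[W_\nu]=\delta(\nu)^2-\|m-\nu\|_2^2\le0$. The product of the $E_\nu$ over successive batches is therefore a test supermartingale for $\Theta^1$. Let $M$ be a mixture of these products that gives positive weight to every rational $\nu$.

Using $\E_\mu[W_\mu]=\delta(\mu)^2$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/10$, we get $\E_\mu[\log E_\mu]\ge\delta(\mu)^4/(100D^2)$. The map $\nu\mapsto\E_\mu[\log E_\nu]$ is continuous. For rational $\nu$ near $\mu$, the logarithm of the corresponding product is a random walk with bounded steps and positive drift. Wald's identity gives $\E_\mu[\tau_\alpha]\le2\log(1/\alpha)/\E_\mu[\log E_\nu]+O(1)$ as $\alpha\to0$. Let $\nu\to\mu$. \qed

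\section{Proofs of the hardness results}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:formula}}

Write $\opt=\opt(\Phi)$, so that $1\le\opt\le n$, and put $\eta=1/(8n)$. View $\Phi$ as a circuit with one node per variable and per gate, and with output node $o$. Turn each variable into an AND gate whose inputs are $n$ new nodes, called leaves. The candidates are $1$, the $n$ gates, the at most $n^2$ leaves, and $n^2$ further candidates called sinks. The positive margins of $\mu$ are:
\begin{itemize}
\item $1/4$ from $1$ to each leaf, and from each input of an OR gate to that gate;
\item $1/2$ from each input of an AND gate to that gate, and from $o$ to each sink;
\item $1/4+\eta$ from each sink to $1$.
\end{itemize}
All other pairs have margin $0$. Since $\eta^2n=1/(64n)$, it is enough to show that
\[\eta^2n\,\opt/8\le I(\mu)\le3\eta^2n\,\opt .\]

\emph{Upper bound.} Take an optimal assignment, give each leaf the value of its variable, and evaluate the gates. Declare $1$ and the sinks true. Define $m$ by adding $\eta$ to the arc from $1$ to each true leaf, and to one arc from a true input into each true OR gate.

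Every true rival $j$ has $S_m(1,j)\ge1/4+\eta$, and no arc into $1$ has a larger margin. Every false $j$ has $S_m(1,j)\ge1/4$. A path from such a $j$ to $1$ contains an arc from a false to a true candidate, and these arcs have margin at most $1/4$. So $m\in\Theta^1$. At most $n\,\opt+n\le2n\,\opt$ pairs were changed, and their new margins are at most $3/8$ in absolute value. By \eqref{eq:kl}, $I(\mu)\le3\eta^2n\,\opt$.

\emph{Lower bound.} By \eqref{eq:kl}, it suffices to show that $\|m-\mu\|_2^2\ge\eta^2n\,\opt/4$ for all $m\in\Theta^1$. The right-hand side is at most $1/256$, so we may assume $\|m-\mu\|_\infty<1/16$. Call an arc \emph{strong} if its margin in $m$ exceeds $1/4+\eta/2$. Then every arc with margin $1/2$ in $\mu$ is strong, and every strong arc has a positive margin in $\mu$.

If no arc from a sink to $1$ is strong, then $n^2\ge n\,\opt$ coordinates have moved by at least $\eta/2$, and we are done. Otherwise, let $H$ be the set of rivals that have a path of strong arcs to $1$. It contains $o$, and it contains all the inputs of any AND gate in $H$. As $m\in\Theta^1$, each $v\in H$ is also reached from $1$ by a path of strong arcs. If $v$ is an OR gate, the last arc of this path comes from an input of $v$, which is then in $H$. If $v$ is a leaf, that arc is $(1,v)$.

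By induction on the circuit, setting the variables in $H$ to true makes every original gate in $H$ true, and so satisfies $\Phi$. Hence $H$ contains at least $\opt$ variables and at least $n\,\opt$ leaves. For each of these leaves $v$, $m_{1v}-\mu_{1v}>\eta/2$. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

Take an instance $(\Phi,k)$ of the problem of \citet{ds} with gap $\Gamma=2^{(\log n)^{1-\varepsilon/2}}$, and let $\mu$ be given by Lemma~\ref{lem:formula}. Put $\iota=k/(512n)$. Then $I(\mu)\le24\iota$ in the first case of the problem, and $I(\mu)\ge\Gamma\iota$ in the second. As $N\le4n^2$, we have $\Gamma/g(N)\to\infty$. This proves the first claim.

Suppose that a polynomial-time test satisfies \eqref{eq:competitive}. Let $a=(N+512n)^p$ and $\alpha=2^{-a}$. Since $I(\mu)\ge1/(512n)$, the guarantee applies to $\mu$ at this level. Run the test on $T=\lfloor a/(200\iota)\rfloor$ simulated observations from $P_\mu$. This takes polynomial time, with a negligible sampling error. Let $q=\Prob_\mu(\tau\le T)$.

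In the second case, Markov's inequality gives $1-q\le\E_\mu[\tau]/(T+1)\le200\,g(N)/\Gamma$. So $q\ge3/4$ for large $n$. In the first case, let $m\in\Theta^1$ attain $I(\mu)$. As $\Prob_m(\tau\le T)\le2^{-a}$, data processing gives
\[(qa-1)\log2\le T\,I(\mu)\le0.12\,a,\]
so $q\le1/4$. The simulation thus solves an NP-hard problem with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the last claim, let $\bar X_t$ be the mean of the first $t$ observations. Under any $\Prob_m$, the coordinates of $\sqrt t(\bar X_t-m)$ are independent and $1$-subgaussian, so $\E_m[\exp(t\|\bar X_t-m\|_2^2/4)]\le2^{D/2}$. With $\xi_t=4\log(2^{D/2+1}t^2/\alpha)$, this gives
\[\Prob_m\big(t\|\bar X_t-m\|_2^2>\xi_t\big)\le\alpha/(2t^2).\]
Hence $\tau=\inf\{t:t\,\delta(\bar X_t)^2>\xi_t\}$ has level $\alpha$, and $\Prob_\mu(\tau>t)\le\alpha/(2t^2)$ whenever $t\,\delta(\mu)^2>4\xi_t$.

Let $\mu\in[-1/2,1/2]^D\setminus\Theta^1$. Truncating margins to $[-1/2,1/2]$ commutes with minima and maxima, so it maps $\Theta^1$ into itself. It also does not increase distances to $\mu$. By \eqref{eq:kl}, $I(\mu)\le\frac43\delta(\mu)^2\le D$. So the condition $t\,\delta(\mu)^2>4\xi_t$ holds as soon as
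\[t\,I(\mu)>\tfrac{64}{3}\big(\log(1/\alpha)+(D/2+1)\log2+2\log t\big).\]
If $p$ is a large enough absolute constant and $\log_2(1/\alpha)\ge(N+1/I(\mu))^p$, this is true for all $t\ge22\log(1/\alpha)/I(\mu)$. Summing the tail gives $\E_\mu[\tau]\le22\log(1/\alpha)/I(\mu)+2\le23\log(1/\alpha)/I(\mu)$. \qed

\end{document}
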